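# The Spectral Gap of Density-Weighted Laplacians on Nearly Separated Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the low spectrum of the density-weighted Laplacians used in spectral clustering. Hoffmann, Hosseini, Oberai and Stuart conjectured that, for $K$ clusters in a background of density $\epsilon$, the eigenvalues of the operator with exponents $(p,q,r)$ satisfy $\sigma_K\asymp\epsilon^q$ and $\sigma_K/\sigma_{K+1}\asymp\epsilon^{\min\{q,p+r\}}$. We prove this for every $K$ and all $q,p+r>0$ when the density decreases across the edges of the clusters. If edges of width $\epsilon$ may have an arbitrary profile, we show that it holds exactly when $\min\{q,p+r\}\le2$. The proof rests on a general estimate, which reads the order of every eigenvalue from the levels at which the peaks of the density are born and die. We also compute the limiting constants, and show that the spectral embedding converges to a linear image of the probabilities that a diffusion hits each cluster first. Finally, we find the order of the same eigenvalues for a neighborhood graph on a finite sample. The conjectured orders persist for the classical graph Laplacians. For $q<2$, a resistance appears at the edges of the clusters, and at a fixed window size it closes the gap of diffusion maps.

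## 1 Introduction

Spectral clustering is among the most widely used tools for finding groups in data. It embeds the points using the first eigenvectors of a graph Laplacian, and the number of clusters is commonly chosen by looking for a gap among the eigenvalues [16]. The Laplacian can be normalized in many ways, so it is important to know which normalizations produce a gap, and how large that gap is.

We study this question for points drawn from a density $\rho$ on a domain $\Omega\subset\mathbb R^d$. The large data limits of the usual Laplacians, and of diffusion maps [7], belong to the family
$$\mathcal Lf=-\rho^{-p}\operatorname{div}\big(\rho^q\,\nabla(f/\rho^r)\big),$$
with a Neumann condition on $f/\rho^r$. Setting $v=f/\rho^r$ and $s=p+r$, the eigenvalues $0=\sigma_1<\sigma_2\le\cdots$ of $\mathcal L$ are those of
$$-\operatorname{div}(\rho^q\nabla v)=\sigma\rho^s v. \tag{1}$$
Thus $\rho^q$ acts as a conductivity and $\rho^s$ as a mass. Throughout, $q,s>0$.

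The spectral embedding of well-separated mixtures is described in [9, 15], and Cheeger–Buser inequalities for suitably weighted Laplacians are proved in [6]. The dependence on the exponents was studied by Hoffmann, Hosseini, Oberai and Stuart [10]. Their density is of order one on the clusters and falls, across a thin layer, to a background value proportional to $\epsilon$. For two clusters, they show that $\sigma_3$ stays of order one when $q=s$. They also bound $\sigma_2/\sigma_3$ by $O(\epsilon^{2s-q})$ when $s<q<2s$, and by $O(\epsilon^{2q-s})$ when $q<s<2q$. These ranges leave out the unnormalized Laplacian, for which $q=2$ and $s=1$. On numerical evidence they conjecture that, for any number $K\ge2$ of clusters and all $q,s>0$,
$$\sigma_K\asymp\epsilon^q,\qquad \sigma_K/\sigma_{K+1}\asymp\epsilon^{\min\{q,s\}}. \tag{2}$$

Their lower bounds go through a Cheeger inequality, which loses powers of $\epsilon$ when $q\neq s$. We instead treat the high-density regions as absorbing sets. Once the average of a function is fixed on each of them, its values elsewhere are controlled along paths that lead to one of these regions. This gives (2), identifies when a hypothesis on the layer is needed, and extends to nested clusters of arbitrary heights. The same approach applies to graphs built on a finite sample. There, the answer can differ from (2) by powers of $\epsilon$, however many points are available.

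Several of our tools come from other fields. For $q=s$, the link between small eigenvalues and the depths of wells is classical at low temperature [11, 12], and so is their approximation by capacities [3]. Also for $q=s$, high-contrast inclusions are known to produce one small eigenvalue each [8], and Poincaré inequalities along monotone paths are developed in [13]. Limit spectra for two media with a sharp interface belong to the theory of stiff problems [14]. Here we must handle two different exponents, arbitrary transition layers and, on graphs, weights that are computed from the sample.

## 2 The Algorithm

We first fix the version of spectral clustering that we analyze. Its input is a set of points $X_1,\dots,X_n$ in $\mathbb R^d$, together with:

- a window size $h>0$,
- two exponents $q,s>0$,
- a number of clusters $K$.

Write $i\sim j$ when $|X_i-X_j|\le h$, including when $i=j$. The algorithm has three steps.

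1. It estimates the density, up to a constant, by $\hat\rho_i=(nh^d)^{-1}\#\{j:j\sim i\}$.
2. It sets $W_{ij}=(\hat\rho_i\hat\rho_j)^{q/2-1}$ if $i\sim j$, and $W_{ij}=0$ otherwise.
3. It embeds the points using the first $K$ eigenvectors of
$$(Lv)_i=\frac{\hat\rho_i^{\,q-s}}{h^2}\Big(v_i-\frac{\sum_jW_{ij}v_j}{\sum_jW_{ij}}\Big).$$

Up to a scalar factor, $(q,s)=(2,1)$ gives the unnormalized Laplacian. The choice $(2,2)$ gives the random walk Laplacian, which has the same spectrum as the symmetric normalized one. The choice $q=s=2-2\alpha$ gives the diffusion map with parameter $\alpha$.

Let $D_i=(nh^d)^{-1}\sum_jW_{ij}$ and $m_i=\hat\rho_i^{\,s-q}D_i$. The eigenvalues $0=\hat\sigma_1\le\hat\sigma_2\le\cdots$ of $L$ are the min-max values of $E_n(v)/\|v\|_n^2$, where
$$E_n(v)=\frac1{n^2h^{d+2}}\sum_{i<j}W_{ij}(v_i-v_j)^2,\qquad \|v\|_n^2=\frac1n\sum_im_iv_i^2 .$$
Likewise, the eigenvalues $\sigma_k$ of (1) are the min-max values of $E(v)/\|v\|^2$ on $H^1(\Omega)$, where
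$$E(v)=\int_\Omega\rho^q|\nabla v|^2,\qquad\|v\|^2=\int_\Omega\rho^sv^2 .$$

## 3 Parameters of the model

### 3.1 Cells, levels and layers

Let $d\ge2$, and let $\Omega$ be bounded, open and connected, with $C^{1,1}$ boundary. Finitely many disjoint closed connected $C^{1,1}$ hypersurfaces inside $\Omega$, called *interfaces*, cut it into connected open *cells* $\Omega_1,\dots,\Omega_J$. Two cells are adjacent if they share an interface. Each cell has a *level*, and we number the cells so that the levels satisfy $\ell_1\ge\dots\ge\ell_J>0$.

On an interface $\Gamma$ between $\Omega_i$ and $\Omega_j$ with $i<j$, we call $\Omega_i$ the upper cell, and we let $\nu$ be the unit normal pointing into $\Omega_j$. Fix $t_0>0$ so small that $(z,t)\mapsto z+t\nu(z)$ is bi-Lipschitz on each $\Gamma\times[-2t_0,2t_0]$, with disjoint images contained in $\Omega$. We also require each cell to contain a ball that avoids these images, which we call its *inner ball*.

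Given $0\le\delta\le t_0/2$, the *layer* of $\Gamma$ is $\{z+t\nu(z):z\in\Gamma,\ 0<t<\delta\}$. The density $\rho$ is a Borel function such that, for a constant $a\ge1$:

- $\rho\ge\ell_j/a$ on $\Omega_j$,
- $\rho\le a\ell_j$ on the part of $\Omega_j$ outside the layers,
- $\rho\le a\ell_i$ on the layer of an interface whose upper cell is $\Omega_i$.

The profile of $\rho$ in the layers enters only through
$$\Theta=\sup\Big\{\frac{\rho(z+t\nu(z))^s}{\rho(z+t'\nu(z))^q}\ :\ z\text{ on an interface},\ 0<t'\le t<\delta\Big\},$$
with $\Theta=0$ if $\delta=0$. We say that the layers *descend* if $\rho(z+t\nu(z))\le a\,\rho(z+t'\nu(z))$ for all such $z,t,t'$.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the cells, $a$, $q$, $s$ and the index of the eigenvalue considered. They never depend on the levels, on $\delta$, on $h$ or on $n$.

### 3.2 Birth and death levels

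As in persistence-based clustering [5], each cell is born at its own level and dies when it connects to an earlier cell. Precisely, for $j\ge2$, let $\ell_j^-$ be the largest $\ell$ such that a path of adjacent cells, all of level at least $\ell$, joins $\Omega_j$ to some $\Omega_i$ with $i<j$. Set
$$\kappa_1=0,\qquad\kappa_j=\frac{(\ell_j^-)^q}{\ell_j^s}\quad(j\ge2),\qquad\kappa_*=\min_j\ell_j^{\,q-s}.$$
Let $\gamma_1\le\dots\le\gamma_J$ be the numbers $\min\{\kappa_j,\kappa_*\}$ in increasing order, and let $\gamma_k=\kappa_*$ for $k>J$.

### 3.3 Nearly separated clusters

In the *two-level model*, there are $K\ge2$ cells $\mathcal C_1,\dots,\mathcal C_K$ of level $1$, with disjoint closures contained in $\Omega$. We write $\mathcal C$ for their union and $t(x)$ for the distance from $x$ to $\mathcal C$. The other cells are the components of the background $\mathcal B=\Omega\setminus\overline{\mathcal C}$, and have level $\epsilon<1$. This is the setting of (2). The layers considered in [10] have width of order $\epsilon$.

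## 4 Spectral guarantees

Our first result gives the order of every eigenvalue, uniformly over the levels.

**Theorem 1.** *For every $k\ge2$,*
$$\big(\gamma_k^{-1}+\delta^2\Theta\big)^{-1}\lesssim\sigma_k\lesssim\gamma_k .$$
*If the layers descend, then $\sigma_k\asymp\gamma_k$.*

In the two-level model, $\gamma_2=\dots=\gamma_K=\epsilon^q$ and $\gamma_k=1/\tau$ for $k>K$, where
$$\tau=\max\{1,\epsilon^{s-q}\}.$$
Moreover $\Theta\lesssim\epsilon^{-q}$ for any profile. Substituting these values in Theorem 1 gives the following.

**Corollary 2.** *In the two-level model, $\sigma_2\asymp\sigma_K\asymp\epsilon^q$.*

1. *If the layers descend, then (2) holds for all $q,s>0$.*
2. *If $\delta\le a\epsilon$, then for any profile*
$$\epsilon^{\min\{q,s\}}\lesssim\sigma_K/\sigma_{K+1}\lesssim\epsilon^{\min\{q,s,2\}}.$$
*In particular, (2) holds whenever $\min\{q,s\}\le2$.*

The second case includes all the normalizations named in Section 2, with $0\le\alpha<1$ for diffusion maps. Section 5.1 shows that its upper bound is attained, so the threshold $2$ is exact.

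We next identify the constants and the eigenfunctions. Consider a sequence of two-level densities, with the same cells and the same $a$, such that:

- $\epsilon\to0$ and $\delta\to0$,
- $\rho\to\rho_0$ almost everywhere on $\mathcal C$,
- $\rho/\epsilon\to\rho_1$ almost everywhere on $\mathcal B$.

Let $\mu_k$ minimize $\int_{\mathcal B}\rho_1^q|\nabla\mu|^2$ among the functions of $H^1(\Omega)$ equal to $1$ on $\mathcal C_k$ and to $0$ on the other clusters. When $\rho_1$ is smooth, $\mu_k(x)$ is the probability that the diffusion
$$dY_t=\tfrac q2\nabla\log\rho_1(Y_t)\,dt+dB_t,$$
started at $x$ and reflected on $\partial\Omega$, reaches $\mathcal C_k$ before the other clusters. Such probabilities are used as fuzzy cluster memberships in [1]. Define the $K\times K$ matrices
$$A_{kl}=\int_{\mathcal B}\rho_1^q\,\nabla\mu_k\cdot\nabla\mu_l,\qquad G=\operatorname{diag}\Big(\int_{\mathcal C_k}\rho_0^s\Big),$$
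and let $\lambda_1\le\dots\le\lambda_K$ be the eigenvalues of $G^{-1}A$. Finally, let $\xi_1\le\xi_2\le\cdots$ list the following numbers with multiplicity, both families being included when $q=s$:

- if $q\le s$, the positive Neumann eigenvalues of $-\rho_0^{-s}\operatorname{div}(\rho_0^q\nabla\,\cdot\,)$ on the clusters,
- if $q\ge s$, the eigenvalues of $-\rho_1^{-s}\operatorname{div}(\rho_1^q\nabla\,\cdot\,)$ on $\mathcal B$, with a Dirichlet condition on $\partial\mathcal C$ and a Neumann condition on $\partial\Omega$.

**Theorem 3.** *Let $v_1,v_2,\dots$ be eigenfunctions of (1), orthonormal for $\|\cdot\|$.*

1. *For any profile of the layers, $\epsilon^{-q}\sigma_k\to\lambda_k$ for $k\le K$. Every subsequence has a further subsequence along which*
$$v_k\to\sum_{l=1}^Ky^{(k)}_l\mu_l\quad\text{in }H^1(\Omega),\qquad k\le K,$$
*where $y^{(1)},\dots,y^{(K)}$ are $G$-orthonormal and $Ay^{(k)}=\lambda_kGy^{(k)}$.*
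2. *If $\delta^2\Theta=o(\tau)$, for instance if the layers descend, then $\tau\sigma_{K+j}\to\xi_j$ for every $j\ge1$.*

The convergence of the $v_k$ is in the unweighted norm, so it also describes the background. In the limit, the embedding maps the clusters to the vertices of a simplex, and a point $x$ to the point with barycentric coordinates $\mu_1(x),\dots,\mu_K(x)$.

We now turn to finite samples. Let $q_d=2(d-1)/(d+1)$, and set
$$I=\begin{cases}\epsilon^{1+q/2}&\text{if }q>q_d,\\ \epsilon^{1+q/2}\log(1/\epsilon)&\text{if }q=q_d,\\ \epsilon^{1+q^2/4+q/(d+1)}&\text{if }q<q_d,\end{cases}\qquad g=\min\Big\{\epsilon^q,\frac Ih\Big\},\qquad M=1+h\,\epsilon^{1+s-q/2}.$$

**Theorem 4.** *Let $X_1,\dots,X_n$, $n\ge2$, be drawn independently from a two-level probability density with $\delta=0$. There are $\epsilon_0,h_0,C_0>0$, depending only on the cells, $a$, $q$ and $s$, with the following property. Suppose that $\epsilon\le\epsilon_0$, $h\le h_0$, and*
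$$n\epsilon h^d\ge C_0\log n\ \text{ if }q\ge2,\qquad n\epsilon^{5/4}h^d\ge C_0\log n\ \text{ if }q<2 .$$
*Then, with probability at least $1-1/n$,*
$$\hat\sigma_2\asymp\hat\sigma_K\asymp g/M,\qquad\hat\sigma_{K+1}\asymp\min\{1,\,g\,\epsilon^{-s}\}.$$

If $2\le q\le2s+2$, then $g=\epsilon^q$ and $M\asymp1$, so (2) holds for the graph itself. This covers the unnormalized, normalized and random walk Laplacians, as soon as background points have a large multiple of $\log n$ neighbors. If $q<2$, then $I=o(\epsilon^q)$, and $\hat\sigma_K$ has the conjectured order only for $h\lesssim I\epsilon^{-q}$.

## 5 Examples

### 5.1 Small peaks in a layer

Take $\delta=\epsilon$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For small $\epsilon$, choose points $x_0,\dots,x_K$ with $t(x_i)=3\delta/4$, at mutual distances larger than $\delta$. Up to a normalizing factor of order one, set
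$$\rho(x)=\epsilon+\zeta\big(2t(x)/\delta\big)+\sum_{i=0}^K\zeta\big(16|x-x_i|/\delta\big).$$
This is a two-level density with $|\nabla\rho|\lesssim1/\epsilon$, and it is smooth if $\partial\mathcal C$ is.

The $K+1$ functions $\zeta(8|x-x_i|/\delta)$ have disjoint supports, and their gradients vanish except where $\rho=\epsilon$. Each has energy $\lesssim\epsilon^q\delta^{d-2}$ and squared norm $\gtrsim\delta^d$. Hence $\sigma_{K+1}\lesssim\epsilon^{q-2}$, and Corollary 2 gives
$$\sigma_K/\sigma_{K+1}\asymp\epsilon^{\min\{q,s,2\}} .$$
When $\min\{q,s\}>2$, these bounds on the density and its gradient are therefore not enough for (2).

### 5.2 Clusters of different heights

Take a background of level $\epsilon$ that contains a low peak of level $\epsilon^{1/2}$ and, separately, a plateau of level $\epsilon^{2/3}$. Put two peaks of level $1$ on the plateau, and let the layers descend. For $q=2$, the second tall peak has $\kappa_j=\epsilon^{4/3}$ and the low peak has $\kappa_j=\epsilon^{2-s/2}$. Theorem 1 gives the following orders.

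| Laplacian | $\sigma_2$ | $\sigma_3$ | $\sigma_4$ |
|---|---|---|---|
| Unnormalized ($s=1$) | $\epsilon^{3/2}$ (low peak) | $\epsilon^{4/3}$ (tall peak) | $\epsilon$ |
| Normalized ($s=2$) | $\epsilon^{4/3}$ (tall peak) | $\epsilon$ (low peak) | $1$ |

The two normalizations rank the same peaks in opposite orders.

### 5.3 Diffusion maps

Take $d=2$ and the Fokker–Planck normalization $\alpha=1/2$, so that $q=s=1$. The continuous operator has $\sigma_{K+1}\asymp1$. On the graph, Theorem 4 gives
$$\hat\sigma_{K+1}\asymp\min\{1,\sqrt\epsilon/h\},\qquad\hat\sigma_K\asymp\epsilon\,\hat\sigma_{K+1}.$$
The ratio is as conjectured. However, for fixed $h$, the difference $\hat\sigma_{K+1}-\hat\sigma_K$ tends to zero with $\epsilon$, and adding points does not restore it.

## 6 Proofs

### 6.1 Background on min-max and Poincaré inequalities

We use the min-max principle in two ways, for $E$ and for $E_n$. If $E(v)\le\gamma\|v\|^2$ on a subspace of dimension $k$, then $\sigma_k\le\gamma$. If $\|v\|^2\le T\,E(v)$ on the common kernel of at most $k-1$ linear forms, then $\sigma_k\ge1/T$.

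Let $U$ be a bounded connected Lipschitz domain, and let $\bar f$ be the Lebesgue mean of $f\in H^1(U)$. The Poincaré and trace inequalities state that
$$\int_U(f-\bar f)^2\lesssim\int_U|\nabla f|^2,\qquad\int_{\partial U}f^2+\frac1h\int_{\{x\in U:\,\operatorname{dist}(x,\partial U)\le2h\}}f^2\lesssim\|f\|_{H^1(U)}^2. \tag{3}$$
The constants do not depend on $h$, and they stay bounded under uniformly bi-Lipschitz deformations of $U$.

We also need an estimate on the layer $\Lambda$ of an interface $\Gamma$ with upper cell $\Omega_i$. For smooth $v$ and $0<t<\delta$,
$$v(z+t\nu)^2\le2v(z)^2+2\delta\int_0^t|\nabla v(z+t'\nu)|^2\,dt' .$$
Multiply by $\rho(z+t\nu)^s$. Bound this factor by $(a\ell_i)^s$ in the first term, and by $\Theta\rho(z+t'\nu)^q$ in the second. Integrating over $\Gamma\times(0,\delta)$ and using the trace inequality in $\Omega_i$, we get
$$\int_\Lambda\rho^sv^2\lesssim\delta\,\ell_i^s\|v\|_{H^1(\Omega_i)}^2+\delta^2\Theta\,E(v). \tag{4}$$
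By density, (4) holds for all $v\in H^1(\Omega)$.

### 6.2 Proof of Theorem 1

*Upper bound.* Place $k$ bump functions with disjoint supports in the inner ball of a cell that attains $\kappa_*$. They show that $\sigma_k\lesssim\kappa_*$, so we may assume $\gamma_k<\kappa_*$.

Let $S$ consist of $k$ indices with the smallest $\kappa_j$. It contains $1$, and we set $\chi_1=1$. For any other $j\in S$ we have $\kappa_j<\ell_j^{q-s}$, hence $\ell_j^-<\ell_j$. Let $P_j$ be the set of cells that can be reached from $\Omega_j$ through cells of level greater than $\ell_j^-$. By the definition of $\ell_j^-$, it contains no cell of index less than $j$. A cell outside $P_j$ and adjacent to it has level at most $\ell_j^-$, so it lies on the lower side of their interface.

Let $\chi_j=1$ on the cells of $P_j$. Across each interface that bounds $P_j$, let $\chi_j$ equal $1$ for $t\le t_0/2$ and decrease linearly to $0$ at $t=t_0$. Let it vanish elsewhere. Its gradient is supported outside the layers, in cells of level at most $\ell_j^-$. Therefore
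$$E(\chi_j)\lesssim(\ell_j^-)^q\le\gamma_k\ell_j^s .$$

Consider $v=\sum_{j\in S}c_j\chi_j$. On the inner ball of $\Omega_j$, $j\in S$, it takes a constant value $y_j$, equal to $c_j$ plus a sum of some of the $c_i$ with $i<j$. Inverting this triangular system gives $|c_j|\lesssim\max_{i\in S,\,i\le j}|y_i|$. In particular the $\chi_j$ are linearly independent. Since the levels are nonincreasing,
$$E(v)\lesssim\gamma_k\sum_{j\in S}\ell_j^sc_j^2\lesssim\gamma_k\sum_{j\in S}\ell_j^sy_j^2\lesssim\gamma_k\|v\|^2 .$$

*Lower bound.* Now let $S=\{j:\kappa_j<\gamma_k\}$. This set contains $1$ and has at most $k-1$ elements. Let $\bar v_j$ be the Lebesgue mean of $v$ on $\Omega_j$, and suppose that $\bar v_j=0$ for $j\in S$.

Take $j\notin S$. A path of cells on which $\rho\ge\ell_j^-/a$ joins $\Omega_j$ to some $\Omega_i$ with $i<j$. Apply the Poincaré inequality to the domain formed by each two consecutive cells of this path. This gives $(\bar v_j-\bar v_i)^2\lesssim(\ell_j^-)^{-q}E(v)$, and so
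$$\ell_j^s\bar v_j^2\lesssim\ell_i^s\bar v_i^2+E(v)/\kappa_j .$$
As $\kappa_j\ge\gamma_k$, induction on $j$ yields $\ell_j^s\bar v_j^2\lesssim E(v)/\gamma_k$ for all $j$. The Poincaré inequality on $\Omega_j$ then gives
$$\ell_j^s\|v\|_{H^1(\Omega_j)}^2\lesssim\ell_j^s\bar v_j^2+\ell_j^{s-q}E(v)\lesssim E(v)/\gamma_k,$$
because $\ell_j^{s-q}\le1/\kappa_*\le1/\gamma_k$. This bounds $\int\rho^sv^2$ outside the layers. Adding (4), we obtain $\|v\|^2\lesssim(\gamma_k^{-1}+\delta^2\Theta)E(v)$.

Finally, if the layers descend, then $\Theta\lesssim\sup\rho^{s-q}\lesssim1/\kappa_*\le1/\gamma_k$. ∎

### 6.3 Proof of Theorem 3

On $\mathcal B$, set $\tilde\rho=\min\{\rho/\epsilon,\rho_1\}$. This function takes values in $[1/a,a]$ and tends to $\rho_1$ almost everywhere. Hence, if $f$ converges weakly to $f^\infty$ in $H^1(\mathcal B)$, then
$$\tilde\rho^{\,q/2}\nabla f\rightharpoonup\rho_1^{q/2}\nabla f^\infty\quad\text{in }L^2(\mathcal B). \tag{5}$$
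Also, $\rho^s$ is bounded and tends to $\rho_0^s1_{\mathcal C}$ almost everywhere.

*Part 1.* Each $\mu_l$ can be approximated in $H^1(\Omega)$ by a function $\mu_l'$ that has the same values on the clusters and is constant near each $\overline{\mathcal C_k}$. By dominated convergence, the Gram matrices of the $\mu_l'$ for $\epsilon^{-q}E$ and $\|\cdot\|^2$ tend to a matrix $A'$ and to $G$. Since $A'$ can be taken arbitrarily close to $A$, we get $\limsup\epsilon^{-q}\sigma_k\le\lambda_k$.

Conversely, for $k\le K$ we have
$$\int_\Omega|\nabla v_k|^2\lesssim1,\qquad\int_{\mathcal C}|\nabla v_k|^2\lesssim\epsilon^q,\qquad\int_{\mathcal C}v_k^2\lesssim1 .$$
So $v_k$ is bounded in $H^1(\Omega)$. From any subsequence, extract one along which $\epsilon^{-q}\sigma_k$ converges and $v_k\to v_k^\infty$, weakly in $H^1$ and strongly in $L^2$. The limit takes a constant value $y^{(k)}_l$ on each $\mathcal C_l$, and the vectors $y^{(k)}$ are $G$-orthonormal.

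Let $v$ be a combination of $v_1,\dots,v_k$ with fixed coefficients, let $v^\infty$ be its limit, and let $y$ be the vector of values of $v^\infty$ on the clusters. Among functions with these values, the unique minimizer of $\int_{\mathcal B}\rho_1^q|\nabla\cdot|^2$ is $\sum_ly_l\mu_l$. With (5), this gives
$$y^TAy\le\int_{\mathcal B}\rho_1^q|\nabla v^\infty|^2\le\liminf\epsilon^{-q}E(v)\le(\lim\epsilon^{-q}\sigma_k)\,y^TGy. \tag{6}$$
These vectors $y$ form a space of dimension $k$, so $\lambda_k\le\lim\epsilon^{-q}\sigma_k$. This proves the convergence of the eigenvalues.

Now apply (6) to $v=v_k$ and sum over $k\le K$. Both ends sum to $\operatorname{tr}(G^{-1}A)$, so all the inequalities are equalities. Thus $v_k^\infty=\sum_ly^{(k)}_l\mu_l$ and $(y^{(k)})^TAy^{(k)}=\lambda_k$. By induction on $k$, each $y^{(k)}$ is an eigenvector for $\lambda_k$.

Moreover,
$$\limsup\int_{\mathcal B}\tilde\rho^{\,q}|\nabla v_k|^2\le\lambda_k=\int_{\mathcal B}\rho_1^q|\nabla v_k^\infty|^2,$$
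so the convergence in (5) is strong. Since $\tilde\rho\ge1/a$, the gradients converge in $L^2(\mathcal B)$. They tend to zero in $L^2(\mathcal C)$, which completes Part 1.

*Part 2.* Let $\mathcal V$ be the space of pairs $(f_0,f_1)\in H^1(\mathcal C)\times H^1(\mathcal B)$ such that $f_1$ has zero trace on $\partial\mathcal C$. If $q>s$, we also require $f_0$ to be constant on each cluster. If $q<s$, we require $f_1=0$. On $\mathcal V$, the min-max values of
$$\frac{\int_{\mathcal C}\rho_0^q|\nabla f_0|^2+\int_{\mathcal B}\rho_1^q|\nabla f_1|^2}{\int_{\mathcal C}\rho_0^sf_0^2+\int_{\mathcal B}\rho_1^sf_1^2} \tag{7}$$
are $K$ zeros followed by $\xi_1,\xi_2,\dots$

For the upper bound, it suffices by density to consider pairs in which $f_1$ vanishes near $\partial\mathcal C$. Extend $f_1$ by zero, and extend $f_0$ linearly to $\tilde f_0\in H^1(\Omega)$. When $q>s$, choose $\tilde f_0$ constant near each $\overline{\mathcal C_k}$. Set $v=\tilde f_0+\epsilon^{-s/2}f_1$.

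We have $\int_{\mathcal B}\rho^s\tilde f_0^2\to0$ by dominated convergence. We also have $\tau\int_{\mathcal B}\rho^q|\nabla\tilde f_0|^2\to0$: for $q\le s$ this is again dominated convergence, and for $q>s$ the quantity is $O(\epsilon^s)$. By the Cauchy–Schwarz inequality, the cross terms vanish as well. So $\tau E(v)$ and $\|v\|^2$ tend to the numerator and the denominator of (7). Applying this on subspaces of dimension $K+j$ gives $\limsup\tau\sigma_{K+j}\le\xi_j$.

For the lower bound, work along a subsequence that realizes $\liminf\tau\sigma_{K+j}$. Let $v$ be a combination of $v_1,\dots,v_{K+j}$ with fixed coefficients, and put $f_0=v|_{\mathcal C}$ and $f_1=\epsilon^{s/2}v|_{\mathcal B}$. Then $\tau E(v)$ is bounded, and
$$\tau E(v)\ge\tau\int_{\mathcal C}\rho^q|\nabla f_0|^2+\tau\epsilon^{q-s}\int_{\mathcal B}\tilde\rho^{\,q}|\nabla f_1|^2 .$$
Both prefactors are at least $1$. The first tends to infinity if $q>s$, and the second if $q<s$.

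Thus $f_0$ is bounded in $H^1(\mathcal C)$, and the trace of $f_1$ on $\partial\mathcal C$, which is that of $\epsilon^{s/2}f_0$, tends to zero. Every component of $\mathcal B$ borders a cluster, so $f_1$ is bounded in $H^1(\mathcal B)$. After extraction, the pairs converge weakly in $H^1$ and strongly in $L^2$ to elements of $\mathcal V$.

By (4), the layers contribute $O(\delta+\delta^2\Theta/\tau)=o(1)$ to $\|v\|^2$. Hence $\|v\|^2$ equals the denominator of (7) at the limit pair, and the limit pairs form a space of dimension $K+j$. By weak lower semicontinuity, (7) is at most $\liminf\tau\sigma_{K+j}$ on this space. Therefore $\xi_j\le\liminf\tau\sigma_{K+j}$. ∎

### 6.4 Estimates on the neighborhood graph

We now work under the hypotheses of Theorem 4. We write $i\in U$ for $X_i\in U$, and set $\mathcal B_h=\{x\in\Omega:t(x)>h\}$. Changing the normal coordinate $t\in(0,t_0)$ into $h+(1-h/t_0)t$ maps $\mathcal B$ onto $\mathcal B_h$ in a uniformly bi-Lipschitz way. So (3) holds uniformly on the components of $\mathcal B_h$.

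*Counting points.* For $x\in\mathcal B$, let
$$u(x)=(1-t(x)/h)_+,\qquad w(x)=u(x)^{(d+1)/2}.$$
The ball of radius $h$ around $x$ meets $\mathcal C$ in a volume $\asymp h^dw(x)$. To see this when $t(x)<h$, let $z$ be the point of $\partial\mathcal C$ closest to $x$. The ball of radius $h$ tangent at $z$ from inside lies in $\mathcal C$, so the intersection contains a lens of thickness $uh$. The ball of radius $2h$ tangent at $z$ from outside misses $\mathcal C$, so the intersection lies in a cap of height $2uh$. Both have volume $\asymp h^du^{(d+1)/2}$.

Let $P$ be the law of the points and $P_n$ their empirical measure. For a class of sets of bounded VC dimension, the relative deviation bound [2, Theorem 5.1] gives
$$|P_n(S)-P(S)|\le P(S)/2+O(\log n/n)$$
for all $S$ in the class, with probability at least $1-1/(2n)$. We apply it to the intersections of balls with $\mathcal C$, $\mathcal B$ and $\mathcal B_h$. Taking $C_0$ large makes the additive error as small a multiple of $\epsilon h^d$ as we need.

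Write $w_i=w(X_i)$ and $b_i=(nh^d)^{-1}\#\{j\in\mathcal C:j\sim i\}$. On this event, $\hat\rho_i\asymp1$ for $i\in\mathcal C$, while for $i\in\mathcal B$,
$$\hat\rho_i\asymp w_i+\epsilon,\qquad b_i\asymp w_i\ \text{ if }w_i\ge\epsilon. \tag{8}$$
Every ball of radius $h$ contains $\lesssim n\epsilon h^d$ background points. Every point with $t(X_i)\ge h/2$ has $\gtrsim n\epsilon h^d$ neighbors in $\mathcal B_h$.

Set $\eta=\max\{\epsilon,\epsilon^{q/2}\}$ and $u_*=\eta^{2/(d+1)}$, and choose $\epsilon_0$ so that $u_*\le1/4$. Call a background point *near* if $w_i\ge\eta$, and *far* otherwise. A far point has $t(X_i)>3h/4$. It also has $\hat\rho_i\gtrsim\epsilon$, with $\hat\rho_i\asymp\epsilon$ when $q\ge2$. So, for every $q$,
$$\hat\rho_i^{\,q/2-1}\lesssim\epsilon^{q/2-1}\quad\text{for far }i. \tag{9}$$
Every background point has $\hat\rho_i^{\,q/2-1}\lesssim\eta/\epsilon$. Summing the weights separately over neighbors in $\mathcal C$ and in $\mathcal B$, we get
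$$D_i\asymp m_i\asymp1\quad(i\in\mathcal C),\qquad D_i\lesssim\hat\rho_i^{\,q/2-1}(b_i+\eta)\quad(i\in\mathcal B). \tag{10}$$
We also have $m_i\asymp\epsilon^{s-1}$ when $t(X_i)>2h$.

*The conductance of an interface.* Define
$$\varphi(x)=\epsilon^{q/2}\max\{w(x),\eta\}^{q/2-1}\quad\text{if }0<t(x)\le h,$$
and $\varphi(x)=0$ otherwise. Write $\varphi_i=\varphi(X_i)$. Direct integration gives
$$\epsilon^{1+q/2}\int_0^1\max\{u,u_*\}^{(d+1)(q-2)/4}\,du\asymp I,$$
and the same holds for the integral over $[u_*,1/2]$. The three cases in the definition of $I$ correspond to the exponent being greater than, equal to, or less than $-1$. In all of them, $I\gtrsim\epsilon^{1+q/2}$.

For an interface $\Gamma$, let $R_\Gamma$ be the set of background points within distance $h$ of $\Gamma$ such that $u_*\le u(X_i)\le1/2$. We claim that, with probability at least $1-1/(2n)$,
$$\max_j\sum_{i\sim j}\varphi_i\lesssim nh^dI,\qquad\sum_i\varphi_i\lesssim nhI,\qquad\min_\Gamma\sum_{i\in R_\Gamma}\varphi_i\gtrsim nhI. \tag{11}$$
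For the first bound, it suffices to sum over each of the $O(h^{-d})=O(n)$ balls of radius $2h$ centered on a fixed $h$-net. By the integrals above, the expectations of all these sums satisfy the stated bounds.

If $q\ge2$, then $\sup\varphi\le\epsilon^{q/2}$, so $I/\sup\varphi\gtrsim\epsilon$. If $q<2$, then $\sup\varphi\le\epsilon^{q^2/4}$, so $I/\sup\varphi\gtrsim\epsilon^{1+q/2-q^2/4}\ge\epsilon^{5/4}$. In both cases $nh^dI/\sup\varphi\gtrsim C_0\log n$. Chernoff's inequality and a union bound give (11).

From now on we assume that both events hold, and the argument is deterministic.

**Proposition 5.** *Let $U$ be a cluster or a component of $\mathcal B_h$, and let $\ell\in\{1,\epsilon\}$ be its level. There is a linear form $c_U=c_U(v)$, which is a weighted average of $(v_i)_{i\in U}$, such that*
$$\sum_{i\in U}(v_i-c_U)^2+\frac1h\sum_{i\in U:\ \operatorname{dist}(X_i,\partial U)\le h}(v_i-c_U)^2\lesssim n\ell^{1-q}E_n(v). \tag{12}$$
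*For any two such sets $U$ and $U'$,*
$$(c_U-c_{U'})^2\lesssim E_n(v)/g. \tag{13}$$

*Proof.* We interpolate $v$ with a kernel, as in [4]. Let $N=n\ell h^d$ and $\psi_i(x)=(1/2-|x-X_i|/h)_+$. For $x\in U$, set
$$f(x)=\sum_{i\in U}p_i(x)v_i,\qquad p_i=\psi_i\Big/\sum_{j\in U}\psi_j .$$
Let $c_U$ be the mean of $f$ on $U$.

At each $x$, the denominator is $\asymp N$, and so is the number of active indices, meaning those with $\psi_i(x)>0$. Any two active indices are neighbors. Thus $p_i\lesssim1/N$ and $|\nabla p_i|\lesssim1/(Nh)$. Since $\sum_i\nabla p_i=0$, the Cauchy–Schwarz inequality gives, almost everywhere,
$$|\nabla f(x)|^2\lesssim(Nh)^{-2}\sum_{i,j\text{ active at }x}(v_i-v_j)^2 .$$
Each pair is active on a set of volume $\lesssim h^d$, and $W_{ij}\asymp\ell^{q-2}$ for neighbors in $U$. Hence $\int_U|\nabla f|^2\lesssim\ell^{-q}E_n(v)$.

Let $U_i$ be the part of $U$ within distance $h/2$ of $X_i$. Write $v_i-c_U=(v_i-f(x))+(f(x)-c_U)$ and average over $x\in U_i$. This gives
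$$(v_i-c_U)^2\lesssim\frac1N\sum_{j\in U,\,j\sim i}(v_i-v_j)^2+h^{-d}\int_{U_i}(f-c_U)^2 .$$
The sum of the right-hand sides over any set $S$ of indices in $U$ is
$$\lesssim n\ell^{1-q}h^2E_n(v)+n\ell\int_{\bigcup_{i\in S}U_i}(f-c_U)^2 .$$
Together with (3), this proves (12).

The adjacency graph of the cells is connected. So it suffices to prove (13) when $U$ is a cluster and $U'$ is the component of $\mathcal B_h$ across one of its interfaces $\Gamma$. A point $i\in R_\Gamma$ has $N_i\gtrsim nh^d\epsilon^{q/2}$ neighbors $j\in U$, and $N_i'\gtrsim nh^d\epsilon$ neighbors $l\in U'$. For such $j$ and $l$, (8) gives
$$\frac{\varphi_i}{N_i}\lesssim\frac{W_{ij}}{nh^d},\qquad\frac{\varphi_i}{N_i'}\lesssim\frac{W_{il}}{nh^d}.$$
We start from
$$(c_U-c_{U'})^2\le4\big[(c_U-v_j)^2+(v_j-v_i)^2+(v_i-v_l)^2+(v_l-c_{U'})^2\big].$$
Average over $j$ and $l$, multiply by $\varphi_i$, and sum over $i\in R_\Gamma$. By (11),
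$$nhI\,(c_U-c_{U'})^2\lesssim nh^2E_n(v)+I\epsilon^{-q/2}\sum_j(v_j-c_U)^2+I\epsilon^{-1}\sum_l(v_l-c_{U'})^2 .$$
The last two sums involve only points within distance $h$ of $\partial U$ and $\partial U'$ respectively. Applying (12) to them, we find
$$(c_U-c_{U'})^2\lesssim\big(h/I+\epsilon^{-q/2}+\epsilon^{-q}\big)E_n(v)\lesssim E_n(v)/g .\qquad∎$$

### 6.5 Proof of Theorem 4

Write $c_k=c_{\mathcal C_k}$ and $T=1+\epsilon^s/g$. Since $g\le\epsilon^q$, every point satisfies $\hat\rho_i^{\,s-q}\lesssim\tau\le T$.

*Lower bound on $\hat\sigma_{K+1}$.* We show that
$$\|v\|_n^2\lesssim T\,E_n(v)\qquad\text{whenever }c_1(v)=\dots=c_K(v)=0. \tag{14}$$
For such $v$, Proposition 5 and (10) give
$$\frac1n\sum_{i\in\mathcal C}D_iv_i^2\lesssim E_n(v),\qquad\frac1{n\epsilon}\sum_{l\in\mathcal B_h}v_l^2\lesssim\frac{E_n(v)}g. \tag{15}$$
For disjoint sets of indices $S$ and $S'$, the inequality $v_i^2\le2(v_i-v_j)^2+2v_j^2$ gives
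$$\frac1{n^2h^d}\sum_{i\in S,\,j\in S'}W_{ij}v_i^2\le2h^2E_n(v)+\frac2n\sum_{j\in S'}D_jv_j^2. \tag{16}$$

A near point has $b_i\gtrsim\eta$, so $D_i\lesssim(nh^d)^{-1}\sum_{j\in\mathcal C}W_{ij}$ by (10). Apply (16) with $S$ the near points and $S'$ the points of $\mathcal C$. With (15), this gives $\frac1n\sum_{i\text{ near}}D_iv_i^2\lesssim E_n(v)$.

For a far point, write $D_i=D_i'+D_i''$, where $D_i''$ is the contribution of its far neighbors. Apply (16) with $S$ the far points and $S'$ all the others. This gives $\frac1n\sum_{i\text{ far}}D_i'v_i^2\lesssim E_n(v)$. After multiplication by $\hat\rho_i^{\,s-q}\lesssim T$, all the terms treated so far satisfy (14).

It remains to treat the masses $m_i''=\hat\rho_i^{\,s-q}D_i''$ of the far points. By (9), $D_i''\lesssim\epsilon^{q/2}\hat\rho_i^{\,q/2-1}$. Hence, for every neighbor $l\in\mathcal B_h$ of $i$,
$$m_i''\lesssim T\epsilon\,W_{il}\qquad\text{and}\qquad m_i''\lesssim\epsilon^{q/2}\hat\rho_i^{\,s-q/2-1}\lesssim\frac{\epsilon^s+g}\epsilon. \tag{17}$$
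For $q\ge2$, the last inequality holds because $\hat\rho_i\asymp\epsilon$. For $q<2$, it holds because $\epsilon\lesssim\hat\rho_i\lesssim1$ and $g\gtrsim\epsilon^{1+q/2}$.

Average $v_i^2\le2(v_i-v_l)^2+2v_l^2$ over the $\gtrsim n\epsilon h^d$ neighbors $l\in\mathcal B_h$ of $i$. Use the first bound of (17) on the first term and the second bound on the other. Since each $l$ has $\lesssim n\epsilon h^d$ far neighbors,
$$\frac1n\sum_{i\text{ far}}m_i''v_i^2\lesssim Th^2E_n(v)+\frac{\epsilon^s+g}{n\epsilon}\sum_{l\in\mathcal B_h}v_l^2\lesssim T\,E_n(v),$$
by (15). This proves (14), and so $\hat\sigma_{K+1}\gtrsim1/T\asymp\min\{1,g\epsilon^{-s}\}$.

*Total mass.* We claim that $\|1\|_n^2\lesssim M$. The clusters and the points with $t(X_i)>2h$ contribute $O(1)$. There are $\lesssim n\epsilon h$ other points. By (10), they have $m_i\lesssim\hat\rho_i^{\,s-q/2}\lesssim1+\epsilon^{s-q/2}$ if $q\ge2$, and $m_i\lesssim\hat\rho_i^{\,s-1}\lesssim1/\epsilon$ if $q<2$. The claim follows.

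*Test functions.* We construct $\chi_1,\dots,\chi_K$ with values in $[0,1]$ and disjoint supports, such that $\chi_k=1$ on $\mathcal C_k$, $\chi_k=0$ where $t\ge t_0$, and
$$E_n(\chi_k)\lesssim g,\qquad\|\chi_k\|_n^2\asymp M. \tag{18}$$
The upper bound on the norm follows from the total mass.

Suppose first that $g=\epsilon^q$, which is always the case for $q\ge2$. Let $\chi_k$ equal $1$ within distance $t_0/2$ of $\mathcal C_k$, and decrease linearly to $0$ at distance $t_0$. It varies only along edges inside $\mathcal B_h$. There are $\lesssim n^2\epsilon^2h^d$ such edges, with weights $\asymp\epsilon^{q-2}$ and increments $\lesssim h$. So $E_n(\chi_k)\lesssim\epsilon^q$.

The points of $\mathcal C_k$ give $\|\chi_k\|_n^2\gtrsim1$. In addition, $\gtrsim n\epsilon h$ points lie at a distance between $h$ and $5h/4$ from $\mathcal C_k$. Each of them has $\gtrsim n\epsilon h^d$ background neighbors with $t\le3h/4$, where $\hat\rho\asymp1$. Each therefore has $m_i\gtrsim\epsilon^{s-q/2}$, and $\|\chi_k\|_n^2\gtrsim M$.

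Suppose now that $g=I/h<\epsilon^q$. Then $q<2$, $\eta=\epsilon^{q/2}$ and $M\asymp1$. Let $\chi_k$ be the indicator of the points of $\mathcal C_k$ and of the near points around it. Every edge that leaves this set ends at a far point. For a far point $i$ with $t(X_i)\le h$,
$$\sum_{j\in\mathcal C}W_{ij}\lesssim nh^d\hat\rho_i^{\,q/2}\lesssim nh^d\eta^{q/2}=nh^d\varphi_i .$$
For a near point $i$, (8) and (9) give $\sum_{l\text{ far}}W_{il}\lesssim nh^d\varphi_i$. By (11),
$$E_n(\chi_k)\lesssim\frac1{nh^2}\sum_i\varphi_i\lesssim\frac Ih .$$
Since $\|\chi_k\|_n^2\gtrsim1$, (18) holds in this case too.

*Upper bounds.* The span of $\chi_1,\dots,\chi_K$ shows that $\hat\sigma_K\lesssim g/M$. Next, let $\chi_0=1-\sum_{k\ge1}\chi_k$ and $v=\sum_{k=0}^Ky_k\chi_k$. This function equals $y_k$ on $\mathcal C_k$, and $y_0$ on the inner balls of the background. Hence $\|v\|_n^2\gtrsim\epsilon^s|y|^2$, while $E_n(v)\lesssim g|y|^2$. So $\hat\sigma_{K+1}\lesssim g\epsilon^{-s}$. Finally, $K+1$ Lipschitz bumps with disjoint supports in the inner ball of $\mathcal C_1$ give $\hat\sigma_{K+1}\lesssim1$.

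*Lower bound on $\hat\sigma_2$.* Suppose that $c_1(v)=0$. By (13), $c_k(v)^2\lesssim E_n(v)/g$ for all $k$. The function $v'=v-\sum_kc_k(v)\chi_k$ satisfies the constraints in (14), and $E_n(v')\lesssim E_n(v)$ by (18). Since $T\lesssim1/g$,
$$\|v\|_n^2\lesssim T\,E_n(v)+M\sum_kc_k(v)^2\lesssim\frac Mg\,E_n(v).$$
Thus $\hat\sigma_2\gtrsim g/M$, which completes the proof. ∎

## 7 Conclusion

The eigenvalue scalings conjectured in [10] hold for any number of clusters and all positive exponents when the layers descend. For arbitrary layers of width $\epsilon$, they hold exactly when $\min\{q,p+r\}\le2$. More generally, the small eigenvalues are determined by the birth and death levels of the peaks, and for nearly separated clusters the embedding is determined by hitting probabilities.

On a finite sample, the classical Laplacians follow the conjectured orders, whereas for $q<2$ the limits of small window size and small background density do not commute. Our finite-sample result is restricted to sharp cluster edges and to the indicator kernel, and it gives orders rather than constants. The exponent in $I$ comes from the volume of a spherical cap, so we expect it to depend on the kernel. Determining it for the Gaussian kernel remains open.
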